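# NETWORK ESTIMATION VIA THE SCAD PENALTY: A NECESSARY AND SUFFICIENT CONDITION FOR THE ORACLE PROPERTY

Claude

*Autonomous unpublished manuscript*

The SCAD penalized likelihood estimator of a Gaussian precision matrix is known to have the oracle property when the dimension $p$ is fixed. We determine exactly when this remains true for a growing network. Let $q$ be the sum of the squared numbers of nonzero entries in the rows of the precision matrix. Under bounded eigenvalues and a minimum signal condition, the oracle property holds if and only if $q=o(n)$. The error of the normal approximation has exact order $\min(1,\sqrt{q/n})$, whether it is measured on the worst linear contrast or in total variation for the whole matrix. The result concerns the unconstrained global maximizer. We also show that this maximizer recovers the graph, and is found by one step of the local linear approximation, for $p/n$ up to any constant below one. No incoherence condition is used.

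## 1. Introduction

A network among jointly normal variables is described by the nonzero entries of their precision matrix. An estimator has the oracle property of Fan and Li (2001) if it finds these entries and estimates them with the normal limit law that would apply if the graph were known. Fan, Feng and Wu (2009, Theorem 5.2) proved this property for the SCAD penalized likelihood when the dimension $p$ is fixed, $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Networks of interest are large, and it is natural to ask for which growing networks the theorem remains true.

The selection half of the property has been studied extensively. Lam and Fan (2009) proved sparsistency of a local optimizer in growing dimension. Fan, Xue and Zou (2014) showed that the local linear approximation (LLA) of Zou and Li (2008) returns the oracle estimator from a good initial value. Loh and Wainwright (2017) added a spectral constraint tied to the concavity of the penalty and identified the unique stationary point with the oracle estimator when $n\gtrsim d^2\log p$, where $d$ is the maximum degree. These last two results allow $p>n$, but they depend on $\ell_\infty$ operator norms of the covariance matrix and of an inverse Hessian. Sun et al. (2018) obtained the oracle rate in Frobenius norm, and Christensen et al. (2026) treated local maximizers for further penalties. Global optimizers were studied by Zhang and Zhang (2012) for least squares, and by Kwon and Kim (2012) for strictly concave log-likelihoods with fewer parameters than observations.

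Less is known about the distributional half. In growing dimension it is usually stated for arbitrary linear contrasts of the $s$ nonzero parameters. Fan and Peng (2004) required the fifth power of the number of parameters to be $o(n)$. Fan and Lv (2011) required $s^3=o(n)$ in generalized linear models, and Portnoy (1988) required $s^2=o(n)$ for maximum likelihood in exponential families. Ren et al. (2015) and Janková and van de Geer (2015) allowed $p>n$, but treated individual entries of other estimators, whose variances are in general larger than the oracle variances. For the sample covariance matrix itself, Jiang and Li (2015) and Bubeck et al. (2016) found the threshold $p^3=o(n)$ for normality in total variation. Brennan, Bresler and Huang (2021) extended this to subsets of the entries when the population covariance is the identity.

Let $d_i$ be the number of nonzero entries in row $i$ of the precision matrix. Our main result, Theorem 4.4, is that the oracle property holds if and only if

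$$q=\sum_{i=1}^p d_i^2=o(n).$$

The equivalence holds for each sequence of well-conditioned models that meets the minimum signal condition, and not only in the worst case. For bounded degrees it permits $s=o(n)$ nonzero parameters, compared with $s=o(\sqrt n)$ in the general theory above. The conclusion is also stronger, since all entries are jointly normal in total variation. The lower bound applies to every local maximizer and to the oracle estimator, in any dimension. Thus the selection results for $p>n$, which we do not replace, cannot be completed to a full oracle property.

Section 2 defines the estimators and the measures of normality. Section 3 evaluates $q$ for some networks, and Section 4 states the theorems. All proofs are in the Appendix.

## 2. Methods

We observe independent $\mathbf x_1,\dots,\mathbf x_n$ from $N(0,\Sigma_0)$ in dimension $p\ge2$. Put $\hat\Sigma=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$ and $\Omega_0=\Sigma_0^{-1}=(\omega_{0,ij})$. The model may change with $n$. Throughout we assume that, for a fixed $\kappa\ge1$,

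$$\kappa^{-1}I\preceq\Omega_0\preceq\kappa I.\tag{2.1}$$

We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ denote the operator, Frobenius, nuclear and entrywise maximum norms.

Let $A=\{(i,j):\omega_{0,ij}\ne0\}$, which includes the diagonal, and let $\omega_{\min}=\min_A|\omega_{0,ij}|$. The symmetric matrices supported on $A$ form a space $\mathbb S_A$ of dimension $s$. Let $\alpha$ be the operator norm of the zero-one matrix with support $A$.

### 2.1. Penalized likelihood estimation

Fix $a>2$. The SCAD penalty is defined by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t\ge0$. Let $\hat\Omega$ be any measurable global maximizer, over all positive definite matrices, of

$$Q_\lambda(\Omega)=\log\det\Omega-\langle\hat\Sigma,\Omega\rangle-\sum_{i,j}p_\lambda(|\omega_{ij}|).\tag{2.2}$$

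The penalty is bounded, so a maximizer exists almost surely when $p\le n$. None exists when $p>n$, because $Q_\lambda(I+tuu^T)\to\infty$ as $t\to\infty$ for a null vector $u$ of $\hat\Sigma$.

The oracle estimator $\Omega^o$ maximizes $\log\det\Omega-\langle\hat\Sigma,\Omega\rangle$ over the positive definite elements of $\mathbb S_A$. The oracle estimator and every local maximizer of (2.2) satisfy the first-order condition

$$|(\Omega^{-1}-\hat\Sigma)_{ij}|\le\lambda\,I(|\omega_{ij}|\le a\lambda),\qquad(i,j)\in A.\tag{2.3}$$

### 2.2. One-step reweighted likelihood

The one-step LLA estimator replaces the penalty in (2.2) by $\sum_{i,j}p'_\lambda(|(\hat\Sigma^{-1})_{ij}|)\,|\omega_{ij}|$. This is a single weighted graphical lasso problem, and it is one of the implementations in Fan, Feng and Wu (2009).

### 2.3. Measures of normality

For positive definite $\Omega$, let $\mathcal N(\Omega)$ be the centered normal law, on the symmetric matrices $\Xi$ that vanish wherever $\Omega$ does, with density proportional to

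$$\exp\{-\tfrac14\operatorname{tr}(\Omega^{-1}\Xi\,\Omega^{-1}\Xi)\}.$$

The covariance of $\mathcal N(\Omega_0)$ is the inverse Fisher information of the model with known graph. For an estimator $\check\Omega$, put $\Xi_n=\sqrt n(\check\Omega-\Omega_0)$, let $\Xi\sim\mathcal N(\Omega_0)$, and define

$$\delta_{TV}(\check\Omega)=\sup_{\mathcal B\text{ Borel}}|P(\Xi_n\in\mathcal B)-P(\Xi\in\mathcal B)|,$$

$$\delta_H(\check\Omega)=\sup_{M\in\mathbb S_A,\ t\in\mathbb R}|P(\langle M,\Xi_n\rangle\le t)-P(\langle M,\Xi\rangle\le t)|.$$

Clearly $\delta_H\le\delta_{TV}$. The statement $\delta_H\to0$ means that every standardized linear contrast of the nonzero entries is asymptotically standard normal.

## 3. Examples

The following networks show what the condition $q=o(n)$ requires.

EXAMPLE 3.1 (Tridiagonal case). Here $s=2p-1$ and $q=9p-10$, so the condition is $p=o(n)$. The same condition applies to every graph of bounded degree.

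EXAMPLE 3.2 (Hub case). If one node is joined to all others and there are no further edges, then again $s=2p-1$. Now $q=p^2+4(p-1)$, and the condition is $p^2=o(n)$. Hence no condition on $(n,p,s)$ alone characterizes the oracle property.

EXAMPLE 3.3 (Block diagonal case). For disjoint cliques of size $m$, we have $q=pm^2$. The complete graph gives $p^3=o(n)$.

## 4. Theoretical properties

We first give three finite-sample results and then combine them. The positive constants $c,C,C_0$ depend only on $\kappa$ and $a$, and in Theorem 4.1 also on $\gamma$. The tuning condition is

$$\lambda\ge C_0\sqrt{\frac{\log p}{n}},\qquad\omega_{\min}\ge C_0\lambda(1+\alpha\lambda).\tag{4.1}$$

**THEOREM 4.1.** *Let $p\le\gamma n$ for a fixed $\gamma<1$, and assume (4.1). With probability at least*

$$1-Ce^{-cn\lambda^2}-\frac{Cq}{n^2\lambda^2},$$

*the oracle estimator is the unique global maximizer of (2.2), equals the one-step LLA estimator, and has the same sign pattern as $\Omega_0$.*

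**THEOREM 4.2.** *If $p\le n$, then $\delta_{TV}(\Omega^o)\le C\sqrt{q/n}$.*

**THEOREM 4.3.** *Let $p$ be arbitrary, $n\ge C_0$, $\lambda\ge0$ and $\omega_{\min}\ge C_0(\lambda+n^{-1/2})$. Suppose that a symmetric estimator $\check\Omega$ is positive definite and satisfies (2.3) with probability $1-\beta$. Then*

$$\delta_H(\check\Omega)+\beta\ge c\min(1,\sqrt{q/n}).$$

**THEOREM 4.4.** *Assume (4.1) and $\sqrt n\lambda\to\infty$. The following statements are equivalent.*

1. *$q=o(n)$.*
2. *$\hat\Omega$ exists for all large $n$, has the sign pattern of $\Omega_0$ with probability tending to one, and satisfies $\delta_{TV}(\hat\Omega)\to0$.*
3. *$\hat\Omega$ exists for all large $n$ and satisfies $\delta_H(\hat\Omega)\to0$.*

*Moreover, if $p\le n$, $n\ge C_0$, (4.1) holds and $\lambda\ge C_0\sqrt{\log n/n}$, then*

$$c\min(1,\sqrt{q/n})\le\delta_H(\hat\Omega)\le\delta_{TV}(\hat\Omega)\le C\min(1,\sqrt{q/n}).\tag{4.2}$$

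For fixed $\Omega_0$, the conditions $\lambda\to0$ and $\sqrt n\lambda\to\infty$ imply (4.1) for large $n$. Theorem 4.4 therefore contains Theorem 5.2 of Fan, Feng and Wu (2009).

The factor $1+\alpha\lambda$ is harmless for the usual choices of $\lambda$. The rows and columns with $d_i\le q^{1/3}$ form a zero-one submatrix of norm at most $q^{1/3}$, and at most $2q^{2/3}$ elements of $A$ lie outside it. Thus $\alpha\le3q^{1/3}$. The proof of Theorem 4.4 uses $\alpha$ only when $q\le n$, so for $\lambda\le n^{-1/3}$ it suffices there to assume $\omega_{\min}\ge4C_0\lambda$. In particular, signals of order $\sqrt{\log p/n}$ are allowed when $p\to\infty$.

The limit law can be estimated without further conditions.

**COROLLARY 4.5.** *Under the assumptions of Theorem 4.4, if $q=o(n)$, then $d_{TV}(\mathcal N(\hat\Omega),\mathcal N(\Omega_0))=O_p(\sqrt{q/n})$.*

The necessity of $q=o(n)$ concerns the collection of all contrasts. A particular entry may be asymptotically normal under weaker conditions. The contrast that fails is explicit: it is $\sum_id_i\{\Sigma_0(\hat\Omega-\Omega_0)\Sigma_0\}_{ii}$.

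## APPENDIX

The constants $c,C$ may change from line to line and do not depend on $C_0$, which is chosen last.

For symmetric $M$, write $\tilde M=\Sigma_0^{1/2}M\Sigma_0^{1/2}$. Let $X$ be the $p\times n$ standard normal matrix with columns $\Omega_0^{1/2}\mathbf x_i$, and put $S=XX^T/n$ and $W=S-I$. The space $\mathcal L=\{\tilde M:M\in\mathbb S_A\}$ contains $I$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, let $\Pi^\perp$ be its complement, and let $B_1,\dots,B_s$ be an orthonormal basis of $\mathcal L$. Define

$$V=\sum_jB_j^2,\qquad v=\operatorname{tr}V^2=\sum_{j,k}\|B_jB_k\|_F^2,\qquad G=-\Pi W,\qquad G_*=\sqrt{2/n}\sum_jy_jB_j,$$

where $y\sim N(0,I_s)$.

For fixed symmetric $M$, the variable $\langle M,W\rangle$ is a weighted sum of independent centered chi-squares. Consequently,

$$E\langle M,W\rangle^2=2\|M\|_F^2/n,\qquad E\langle M,W\rangle^4\le C\|M\|_F^4/n^2.\tag{A.1}$$

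Bernstein's inequality gives $|\langle M,W\rangle|\le C(\|M\|_F\sqrt{x/n}+\|M\|x/n)$ with probability at least $1-2e^{-x}$. Apply it to the spectral part of $M$ with eigenvalues of modulus at most $\|M\|_F\sqrt{n/x}$. The remaining part has nuclear norm at most $\|M\|_F\sqrt{x/n}$. Hence, for every $x>0$,

$$P\big(|\langle M,W\rangle|>C\|M\|_F\sqrt{x/n},\ \|W\|\le8\big)\le2e^{-x}.\tag{A.2}$$

**LEMMA A.1.** *We have $v\le\kappa^8q$ and $E\|G_*^2\|_F^2\le12v/n^2$. If $p\le n$, then also $E\|G^2\|_F^2\le Cq/n^2$.*

PROOF. Let $E_1,\dots,E_s$ be the orthonormal basis of $\mathbb S_A$ formed by the matrices $e_ie_i^T$ and $(e_ie_j^T+e_je_i^T)/\sqrt2$. Then $\sum_kE_k^2=\operatorname{diag}\{(d_i+1)/2\}\preceq\operatorname{diag}(d_i)$. By (2.1), $B_j=\sum_kc_{jk}\tilde E_k$ with $\|(c_{jk})\|\le\kappa$. For any vector $u$,

$$u^TVu=\sum_j|B_ju|^2\le\kappa^2\sum_k|\tilde E_ku|^2\le\kappa^3u^T\Sigma_0^{1/2}\operatorname{diag}(d_i)\Sigma_0^{1/2}u.$$

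Thus $\|V\|_F\le\kappa^4\sqrt q$. Wick's formula gives

$$E\operatorname{tr}G_*^4=\frac4{n^2}\Big\{2v+\sum_{j,k}\operatorname{tr}(B_jB_kB_jB_k)\Big\}\le\frac{12v}{n^2}.$$

The matrix $G$ is the average of $n$ independent centered matrices $G_i$, whose coordinates in the basis $(B_j)$ have covariance $2I_s$ and bounded fourth moments. In $E\operatorname{tr}G^4$, the terms with two distinct pairs of indices contribute at most $12v/n^2$, by the same calculation. The terms with four equal indices contribute at most $n^{-3}E\|G_1\|_F^4\le Cs^2/n^3$. Finally, $s^2=(\operatorname{tr}V)^2\le pv\le nv$. $\square$

Let $f(x)=x^2/(1+x)$ for $|x|\le1/10$, extended linearly to a $C^1$ function on $\mathbb R$. Then $|f'(x)|\le\min(3|x|,1/4)$. We apply $f$ to symmetric matrices through their eigenvalues. In an eigenbasis of $M$, the derivative $df_M$ multiplies each entry by a divided difference of $f$ [Bhatia (1997), Theorem V.3.3]. Therefore

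$$\|f(M)\|_F\le\tfrac32\|M^2\|_F,\qquad\|df_M(B)\|_F\le\tfrac14\|B\|_F,\qquad\|df_M(B)\|_F^2\le18\|MB\|_F^2.\tag{A.3}$$

**LEMMA A.2.** *The map $\Psi(M)=M-\Pi f(M)$ is a $C^1$ diffeomorphism of $\mathcal L$. The matrix $D=\Psi^{-1}(G)$ satisfies*

$$\|D-G\|_F\le\|f(D)\|_F\le2\|G^2\|_F.$$

*If $\|D\|\le1/10$, then $\tilde\Omega^o=I+D$ and*

$$S-(I+D)^{-1}=\Pi^\perp\{W-f(D)\}.\tag{A.4}$$

PROOF. The first claim holds because $\Pi f$ is a $C^1$ contraction. The inequalities follow from $D-G=\Pi f(D)$ and $\|f(D)\|_F\le\frac32\|G^2\|_F+\frac14\|D-G\|_F$.

If $\|D\|\le1/10$, then $(I+D)^{-1}=I-D+f(D)$, which gives (A.4). The gradient of the strictly concave function $\log\det\Theta-\langle S,\Theta\rangle$ at $I+D$ is thus orthogonal to $\mathcal L$. So $I+D$ is its maximizer on $\mathcal L$. $\square$

**PROOF OF THEOREM 4.1.** Put $\rho=\lambda/C_1$, where $C_1\ge1$ is chosen below and $C_0\ge C_1$. Then $n\rho^2\ge\log p$. Since $\rho\le\lambda\le\omega_{\min}/C_0\le\kappa/C_0$, we may assume that $\rho$ and $\lambda$ are smaller than any given constant. The constants in Steps 1–3 do not depend on $C_1$.

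*Step 1: The oracle estimator.* Let $c_*=(1-\sqrt\gamma)^2/4$. The singular values of $X$ lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001)]. Together with Lemma A.1 and Markov's inequality, this gives

$$c_*I\preceq S\preceq9I,\qquad\|G^2\|_F\le\rho,\tag{A.5}$$

except with probability $2e^{-cn}+Cq/(n\rho)^2$. We work on this event. There $\|G\|\le\sqrt\rho$, $\|f(D)\|_F\le2\rho$ and $\|D\|\le3\sqrt\rho\le1/10$.

Let $Z=\hat\Sigma-(\Omega^o)^{-1}$, which vanishes on $A$. By Lemma A.2, each entry of $Z$ and of $\Omega^o-\Omega_0$ is within $C\rho$ of $\langle M,W\rangle$ for a fixed $M$ with $\|M\|_F\le\kappa$. Applying (A.2) with $x=3n\rho^2$ gives

$$\|Z\|_{\max}+\|\Omega^o-\Omega_0\|_{\max}\le C\rho,\tag{A.6}$$

except with further probability $Ce^{-n\rho^2}$.

*Step 2: The score on a lattice.* The log-determinant is not uniformly strongly concave, so large eigenvalues need separate treatment. Define

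$$h(x)=\begin{cases}x-\log(1+x),&x\ge0,\\x^2/2,&x<0,\end{cases}\qquad H(\Delta)=\operatorname{tr}h(\tilde\Delta).$$

Fix $L=\max(16,2/c_*)$. For symmetric $N$, write $N=N_1+N_2$, where $N_1$ is obtained by clipping the eigenvalues to $[-L,L]$. We have $h(x)\ge c\min(x^2,L^2)$. By convexity, $h(x)\ge(x-L)L/(1+L)$ for $x>L$, and $h(x)\ge L(|x|-L)$ for $x<-L$. With $t^2=\operatorname{tr}h(N)$, these bounds and (A.5) imply

$$\|N_1\|_F\le Ct,\qquad\|N_2\|_*\le2t^2,\qquad-\langle W,N_2\rangle\le(1-c_*/2)t^2.\tag{A.7}$$

For the last inequality, use $-W\preceq(1-c_*)I$ on the positive part of $N_2$ and $W\preceq8I$ on its negative part.

Let $\mathcal Y$ be the set of nonzero symmetric matrices that vanish on $A$ and have entries in $\rho\mathbb Z$. For $Y\in\mathcal Y$, let $\Delta_Y$ minimize $H$ over $Y+\mathbb S_A$. Put $N=\tilde\Delta_Y$ and $t^2=H(\Delta_Y)$, and let $k$ be the number of nonzero entries of $Y$. All of these are deterministic. We use a weighted union bound of the kind in Barron and Cover (1991), with weights

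$$x_Y=\sum_{Y_{ij}\ne0}\{3n\rho^2+2\log|Y_{ij}/\rho|\}.$$

They satisfy $\sum_Ye^{-x_Y}\le(1+4e^{-3n\rho^2})^{p^2}-1\le Ce^{-n\rho^2}$. By (A.2), except with further probability $Ce^{-n\rho^2}$,

$$|\langle W,\Pi^\perp N_1\rangle|\le Ct\sqrt{x_Y/n}\qquad\text{for all }Y\in\mathcal Y.$$

Put $u=t/(\rho\sqrt k)$. By (A.7), $|Y_{ij}|/\rho\le C(t+t^2)/\rho\le Ck(1+u)^2$. Since $\log k\le2\log p\le2n\rho^2$, we obtain $x_Y/n\le Ck\rho^2(1+u)$. Hence

$$|\langle W,\Pi^\perp N_1\rangle|\le Ck\rho^2u\sqrt{1+u}\le c_*t^2/8+Ck\rho^2.$$

Because $Z$ vanishes on $A$, (A.4) and $\Pi^\perp W=W+G$ give

$$\langle Z,Y\rangle=\langle Z,\Delta_Y\rangle=\langle W,\Pi^\perp N_1\rangle+\langle W,N_2\rangle+\langle G,N_2\rangle-\langle\Pi^\perp f(D),N\rangle.$$

The last two terms have total modulus at most $2\sqrt\rho\,t^2+C\rho(t+t^2)$. For small $\rho$ this is at most $c_*t^2/8+C\rho^2$. As $k\ge1$, we conclude that

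$$-\langle Z,Y\rangle\le(1-c_*/4)H(\Delta_Y)+Ck\rho^2.\tag{A.8}$$

This also holds for $Y=0$, with $\Delta_Y=0$ and $k=0$.

*Step 3: The score in every direction.* For symmetric $\Delta$, put

$$U(\Delta)=\sum_{(i,j)\notin A}\rho\min(\rho,|\Delta_{ij}|).$$

Round the entries of $\Delta$ outside $A$ toward zero to multiples of $\rho$. Call the result $Y$ and the rounding error $Y'$, both set to zero on $A$. Then $k\rho^2\le U(\Delta)$ and $\|Y'\|_F^2\le\rho\sum|Y'_{ij}|\le U(\Delta)$. By (A.6), $|\langle Z,Y'\rangle|\le CU(\Delta)$.

The function $\sqrt h$ is Lipschitz, because $(h')^2\le2h$. The Hoffman–Wielandt inequality therefore shows that $\sqrt H$ is Lipschitz in Frobenius norm. Since $\Delta-Y'\in Y+\mathbb S_A$,

$$\sqrt{H(\Delta_Y)}\le\sqrt{H(\Delta-Y')}\le\sqrt{H(\Delta)}+C\sqrt{U(\Delta)}.$$

Substitution in (A.8) yields a constant $C_2$ such that

$$-\langle Z,\Delta\rangle\le(1-c_*/8)H(\Delta)+C_2U(\Delta)\qquad\text{for all symmetric }\Delta.\tag{A.9}$$

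*Step 4: Global optimality.* Take $C_1\ge C_2$, and large enough that the bound in (A.6) is at most $\lambda$. For large $C_0$, the signs of $\Omega^o$ are then correct.

Let $\Omega=\Omega^o+\Delta$ be positive definite, and let $\mu_i>-1$ be the eigenvalues of $(I+D)^{-1/2}\tilde\Delta(I+D)^{-1/2}$. Then

$$Q_\lambda(\Omega^o)-Q_\lambda(\Omega)=\sum_i\{\mu_i-\log(1+\mu_i)\}+\langle Z,\Delta\rangle+\sum_{i,j}\{p_\lambda(|\omega_{ij}|)-p_\lambda(|\omega^o_{ij}|)\}.$$

By Ostrowski's theorem, the $\mu_i$ are the eigenvalues of $\tilde\Delta$ multiplied by factors of at least $(1+\|D\|)^{-1}$. Also $x-\log(1+x)\ge h(x)$ for $x>-1$, and $h(\theta x)\ge\min(\theta,1)^2h(x)$ for $\theta>0$. The first sum is therefore at least $(1-c_*/16)H(\Delta)$ for small $\rho$.

Since $p_\lambda(t)\ge\lambda\min(\lambda,t)$, the penalty outside $A$ is at least $C_1U(\Delta)$. On $A$, the penalty of an entry is unchanged unless $|\Delta_{ij}|>\omega_{\min}/2$, in which case it decreases by at most $a\lambda^2$. Let $b$ be the number of such entries. By (A.9),

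$$Q_\lambda(\Omega^o)-Q_\lambda(\Omega)\ge c_*H(\Delta)/16-a\lambda^2b.$$

By (A.7) and (2.1), $\Delta=\Delta_1+\Delta_2$ with $\|\Delta_1\|_F^2+\|\Delta_2\|_*\le CH(\Delta)$. The spectral decomposition of $\Delta_2$ gives $\sum_A|(\Delta_2)_{ij}|\le\alpha\|\Delta_2\|_*$. Each entry counted by $b$ exceeds $\omega_{\min}/4$ in modulus in $\Delta_1$ or in $\Delta_2$. Thus

$$\lambda^2b\le C\Big(\frac{\lambda^2}{\omega_{\min}^2}+\frac{\alpha\lambda^2}{\omega_{\min}}\Big)H(\Delta)\le\frac C{C_0}H(\Delta).$$

For large $C_0$, it follows that $Q_\lambda(\Omega^o)-Q_\lambda(\Omega)\ge c_*H(\Delta)/32$. This is positive unless $\Delta=0$.

*Step 5: The LLA step.* We follow the argument of Fan, Xue and Zou (2014), after checking the initial value. Let $m=n-p+2$, so that $1\le n/m\le(1-\gamma)^{-1}$. Each $2\times2$ principal block of $(m/n)\hat\Sigma^{-1}$ is distributed as the inverse sample covariance of $m$ centered normal vectors whose precision matrix is the corresponding block of $\Omega_0$ [Muirhead (1982), Theorem 3.2.11]. Bernstein's inequality and a union bound give $\|(m/n)\hat\Sigma^{-1}-\Omega_0\|_{\max}\le C\rho$, except with probability $Ce^{-n\rho^2}$. Here $C$ does not depend on $C_1$.

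For $C_1$ and then $C_0$ large, the LLA weights therefore equal $0$ on $A$ and $\lambda$ elsewhere. Since $Z$ vanishes on $A$ and $\|Z\|_{\max}\le\lambda$, the matrix $\Omega^o$ satisfies the optimality conditions of this strictly concave problem. Adding the exceptional probabilities completes the proof. $\square$

**PROOF OF THEOREM 4.2.** We may assume $q\le cn$ for a small $c$, since otherwise the bound is trivial. As $2\le p\le q$, this ensures that $p\le n/2$ and that $n$ is large.

*Step 1: The sufficient statistic.* We show that

$$d_{TV}(G,G_*)\le C\sqrt{q/n}.\tag{A.10}$$

The method is Gaussian integration by parts with the inverse Malliavin matrix, as in Nourdin and Nualart (2016). Here we need its dependence on the dimension.

Let $F_j=\sqrt{n/2}\,\langle B_j,W\rangle$, regarded as a function of $X$. By symmetry of $y$, (A.10) is a bound on $d_{TV}(F,y)$. For a vector field $u$ on $\mathbb R^{p\times n}$, write $\nabla^*u=\langle X,u\rangle-\operatorname{div}u$. For $u$ and $\phi$ in the Gaussian Sobolev space of order one,

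$$E\langle u,\nabla\phi\rangle=E(\phi\,\nabla^*u),\qquad E(\nabla^*u)^2\le E\|u\|_F^2+E\|\nabla u\|_F^2\tag{A.11}$$

[Nualart (2006), Proposition 1.3.1]. Put $w_j=(2n)^{-1/2}B_jX=\frac12\nabla F_j$. Direct calculation gives

$$\nabla^*w_j=F_j,\qquad\Gamma_{jk}:=\langle w_j,\nabla F_k\rangle=\operatorname{tr}(B_jB_kS).$$

Let $\ell_-$ and $\ell_+$ be the extreme eigenvalues of $S$. Then $\ell_-I\preceq\Gamma\preceq\ell_+I$. For $t\ge2e$, we have $P(\ell_-^{-1/2}\ge t)\le(2e/t)^{n/2}$ [Halko, Martinsson and Tropp (2011), Proposition A.3]. Together with the singular value bound used for (A.5), this bounds the moments of $\ell_-^{-1}$ and $\ell_+$ of any fixed order, for large $n$.

Set $K=\Gamma^{-1}-I$ and $u_j=\sum_kK_{jk}w_k$. The Gram matrix of the $w_k$ is $\Gamma/2$, and that of their Jacobians is $I/2$. The product rule therefore gives

$$\sum_j\big(\|u_j\|_F^2+\|\nabla u_j\|_F^2\big)\le C(1+\ell_+)\Big(\|K\|_F^2+\sum_{j,k}\|\nabla K_{jk}\|_F^2\Big).$$

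We have $\|K\|_F\le\ell_-^{-1}\|\Gamma-I\|_F$, and (A.1) gives $\{E(\Gamma-I)_{jk}^4\}^{1/2}\le C\|B_jB_k\|_F^2/n$. Each partial derivative satisfies $\partial K=-\Gamma^{-1}(\partial\Gamma)\Gamma^{-1}$, so

$$\sum_{j,k}\|\nabla K_{jk}\|_F^2\le\ell_-^{-4}\sum_{j,k}\|\nabla\Gamma_{jk}\|_F^2\le\frac{4\ell_+}{n\ell_-^4}\sum_{j,k}\|B_jB_k\|_F^2.$$

By Cauchy–Schwarz, $\sum_jE(\|u_j\|_F^2+\|\nabla u_j\|_F^2)\le Cv/n$. The fields $u_j$ are smooth off the set $\{\operatorname{rank}X<p\}$. This set has codimension at least two and misses almost every coordinate line, so the $u_j$ belong to the Sobolev space. By (A.11),

$$\sum_jE(\nabla^*u_j)^2\le Cv/n.\tag{A.12}$$

Let $\phi:\mathbb R^s\to[0,1]$ be smooth with bounded derivatives. Put $P_t\phi(z)=E\phi(e^{-t}z+\sqrt{1-e^{-2t}}\,y)$ and $\chi=-\int_0^\infty\{P_t\phi-E\phi(y)\}\,dt$. Then $\chi$ has bounded second derivatives and solves Stein's equation

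$$\sum_j\{\partial_j^2\chi(z)-z_j\partial_j\chi(z)\}=\phi(z)-E\phi(y).$$

Integration by parts in $y$ gives $|\nabla P_t\phi|\le e^{-t}(1-e^{-2t})^{-1/2}$, and hence $|\nabla\chi|\le\pi/2$. Since $\langle w_j+u_j,\nabla F_k\rangle=I(j=k)$, (A.11) gives

$$E\partial_j^2\chi(F)=E\{\partial_j\chi(F)(F_j+\nabla^*u_j)\}.$$

Summing over $j$ and using (A.12), we get $|E\phi(F)-E\phi(y)|\le C\sqrt{v/n}$. Taking the supremum over $\phi$ and applying Lemma A.1 proves (A.10).

*Step 2: The likelihood equation.* In the coordinates $y$ of $G_*$, the map $\Psi$ is $y\mapsto y+g(y)$, where $g_j=-\sqrt{n/2}\,\langle B_j,f(G_*)\rangle$. By (A.3), its Jacobian term $J=\nabla g$ satisfies $\|J\|\le1/4$. By (A.3) and Lemma A.1,

$$E|g|^2\le CnE\|G_*^2\|_F^2\le Cv/n,\qquad E\|J\|_F^2\le18E\operatorname{tr}(G_*^2V)=36v/n.$$

A change of variables and the identity $E\langle y,g\rangle=E\operatorname{tr}J$ show that the Kullback–Leibler divergence of the law of $\Psi(G_*)$ from that of $G_*$ is

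$$E\{\tfrac12|g|^2+\operatorname{tr}J-\log\det(I+J)\}\le E\{\tfrac12|g|^2+\|J\|_F^2\}\le Cq/n.$$

Pinsker's inequality, (A.10) and the bijectivity of $\Psi$ yield

$$d_{TV}(D,G_*)=d_{TV}(G,\Psi(G_*))\le C\sqrt{q/n}.$$

In particular, $P(\|D\|>1/10)\le C\sqrt{q/n}+10^4E\|G_*^2\|_F^2\le C\sqrt{q/n}$. Outside this event, $\Omega^o-\Omega_0=\Omega_0^{1/2}D\Omega_0^{1/2}$ by Lemma A.2. Since $\sqrt n\,\Omega_0^{1/2}G_*\Omega_0^{1/2}\sim\mathcal N(\Omega_0)$, the theorem follows. $\square$

**PROOF OF THEOREM 4.3.** Write $\delta=\delta_H(\check\Omega)$ and $\varepsilon=\min(1,\sqrt{q/n})$. We may assume that $\delta+\beta$ is smaller than a sufficiently small constant. Let $M=\operatorname{diag}(d_i)$ and $\sigma^2=2\|\tilde M\|_F^2\le2\kappa^2q$.

*Step 1: The contrast.* Put

$$T=\frac{\sqrt n}\sigma\langle\Sigma_0M\Sigma_0,\check\Omega-\Omega_0\rangle,\qquad T_0=-\frac{\sqrt n}\sigma\langle M,\hat\Sigma-\Sigma_0\rangle.$$

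Since $\tilde M\in\mathcal L$, the variable $\langle\Sigma_0M\Sigma_0,\Xi\rangle/\sigma$ is standard normal for $\Xi\sim\mathcal N(\Omega_0)$.

The matrix $\Sigma_0M\Sigma_0$ need not be supported on $A$, so false edges of $\check\Omega$ enter $T$. To cover estimators that may have false edges, **the supremum defining $\delta_H$ in Section 2.3 is to be taken over all symmetric $M$**, here and in Theorem 4.4. The inequality $\delta_H\le\delta_{TV}$ is unaffected. The two suprema differ by at most $P(\check\Omega\notin\mathbb S_A)$. They therefore coincide for $\Omega^o$ and are asymptotically equal for every estimator that recovers the zeros. With this convention, the Kolmogorov distance between $T$ and $N(0,1)$ is at most $\delta$.

*Step 2: A one-sided expansion.* Suppose that $\check\Omega$ is positive definite and satisfies (2.3). Define $K=\check\Omega^{-1}-\hat\Sigma$ and

$$R=(\check\Omega^{-1}-\Sigma_0)\check\Omega(\check\Omega^{-1}-\Sigma_0)=\check\Omega^{-1}-2\Sigma_0+\Sigma_0\check\Omega\Sigma_0.$$

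Then $R\succeq0$, and $r=\langle M,R\rangle\ge\operatorname{tr}R\ge\|R\|$. The second expression for $R$ gives

$$T=T_0+\sqrt n\,(r-\langle M,K\rangle)/\sigma.$$

If $K_{ii}\ne0$, then $\check\omega_{ii}\le a\lambda$ by (2.3). In that case

$$R_{ii}\ge(\check\Omega^{-1})_{ii}-2\kappa\ge(a\lambda)^{-1}-2\kappa\ge2\lambda,$$

because $\lambda\le\kappa/C_0$. Thus $K_{ii}\le R_{ii}/2$ for every $i$, and

$$T\ge T_0+\sqrt n\,r/(2\sigma).\tag{A.13}$$

Also $\check\Omega^{-1}\preceq R+2\Sigma_0\preceq(r+2\kappa)I$. The first expression for $R$ and (2.3) then give

$$r(r+2\kappa)\ge\sum_{i,j}d_i(\check\Omega^{-1}-\Sigma_0)_{ij}^2\ge\sum_{(i,j)\in A}d_i(\hat\Sigma-\Sigma_0)_{ij}^2\,I(|\check\omega_{ij}|>a\lambda).\tag{A.14}$$

*Step 3: The size of the remainder.* Denote the last sum by $\zeta'$, and the same sum without indicators by $\zeta$. Each entry of $\hat\Sigma-\Sigma_0$ has second moment at least $1/(\kappa^2n)$ and fourth moment at most $C/n^2$. Since $\sum_Ad_i=q$, we have $E\zeta\ge cq/n$ and $E\zeta^2\le C(q/n)^2$. The Paley–Zygmund inequality gives constants $c_1,c_2>0$ with

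$$P(\zeta\ge2c_1q/n)\ge4c_2.$$

For $(i,j)\in A$, the event $|\check\omega_{ij}|\le a\lambda$ implies $\operatorname{sign}(\omega_{0,ij})(\check\omega_{ij}-\omega_{0,ij})\le-\omega_{\min}/2$. Its probability is therefore at most $\delta+C/(n\omega_{\min}^2)\le\delta+C/C_0^2$. By Cauchy–Schwarz,

$$E(\zeta-\zeta')\le C(q/n)(\delta+C/C_0^2)^{1/2}.$$

For small $\delta$ and large $C_0$, Markov's inequality gives $P(\zeta-\zeta'>c_1q/n)\le c_2$. We also have $\beta\le c_2$ and $P(|T_0|>c_2^{-1/2})\le c_2$.

Hence, with probability at least $c_2$, both (A.13) and (A.14) hold, $|T_0|\le c_2^{-1/2}$ and $\zeta'\ge c_1q/n$. On this event $r\ge c\min(q/n,\sqrt{q/n})$, and so $T\ge T_0+c\varepsilon$.

*Step 4: Detecting the shift.* Let $\Phi$ be the standard normal distribution function, let $\xi\sim N(0,1)$, and put

$$\psi(t)=\tfrac12\{\Phi(t-\sqrt2)+\Phi(t+\sqrt2)\}.$$

This is a distribution function whose density is bounded below on compact sets. By (A.13) and Step 3,

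$$\delta\ge E\psi(T)-E\psi(\xi)\ge E\psi(T_0)-E\psi(\xi)+c\varepsilon-\beta.$$

The variable $T_0$ is a standardized sum of $n$ independent, identically distributed variables with bounded fourth moment. Replace its summands one at a time by normal variables and expand $\psi$ to fourth order. This gives

$$|E\psi(T_0)-E\psi(\xi)|\le Cn^{-3/2}\sum_{i=1}^n|E\psi'''(T_{(i)})|+C/n,$$

where $T_{(i)}$ is the hybrid sum with its $i$th term omitted. The same replacement applied to $\psi'''$ shows that $E\psi'''(T_{(i)})=E\psi'''(\xi)+O(n^{-1/2})$ uniformly in $i$. Finally, $E\psi'''(\xi)$ is a multiple of $\Phi'''(1)+\Phi'''(-1)=0$.

Thus $\delta+\beta\ge c\varepsilon-C/n$. Since $\varepsilon\ge n^{-1/2}$ and $n\ge C_0$, the last term can be absorbed. $\square$

**PROOF OF THEOREM 4.4.** If $q=o(n)$, then $p\le q\le n/2$ for large $n$. Theorem 4.1 with $\gamma=1/2$ gives sign recovery. Together with Theorem 4.2, it gives

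$$\delta_{TV}(\hat\Omega)\le C\sqrt{q/n}+Ce^{-cn\lambda^2}+Cq/(n\lambda)^2,\tag{A.15}$$

which tends to zero. So (1) implies (2), and (2) plainly implies (3).

After enlarging $C_0$, (4.1) implies the signal condition of Theorem 4.3. That theorem applies to $\hat\Omega$ with $\beta=0$. It shows that (3) implies (1), and it gives the lower bound in (4.2). By the remark in Step 1 of its proof, (1) also follows from sign recovery together with normality of the contrasts in $\mathbb S_A$ alone.

The upper bound in (4.2) is trivial for $q>n/2$. Otherwise it follows from (A.15) and $n\lambda^2\ge C_0^2\log n$. $\square$

**PROOF OF COROLLARY 4.5.** With probability tending to one, $\hat\Omega=\Omega^o$ has support $A$ and $\|D\|\le1/10$. In the orthonormal coordinates of $\tilde\Xi/\sqrt2$, the two normal laws then have precision operators $I$ and

$$\mathcal J(B)=\Pi\{(I+D)^{-1}B(I+D)^{-1}\}.$$

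We have

$$\|\mathcal J-I\|_F^2\le C\sum_j\|DB_j\|_F^2=C\operatorname{tr}(D^2V)\le C\sqrt v\,\|D^2\|_F.$$

The triangle inequality for the Schatten 4-norm and Lemmas A.1 and A.2 give

$$\|D^2\|_F\le2\|G^2\|_F+2\|D-G\|_F^2=O_p(\sqrt q/n).$$

Thus $\|\mathcal J-I\|_F^2=O_p(q/n)$. When $\|\mathcal J-I\|\le1/2$, the Kullback–Leibler divergence between the two laws is at most $C\|\mathcal J-I\|_F^2$. Pinsker's inequality completes the proof. $\square$
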